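# A Short Proof of Convergence for Asynchronous Bayesian Learning over a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhar, Bai, George and Busart bounded the Kullback–Leibler (KL) divergence between the network average of an event-triggered gossip Langevin algorithm and the target posterior. We give a short proof of their theorem. It compares the joint law of two consecutive averages with the corresponding law of the stationary Langevin diffusion. Girsanov's theorem bounds their divergence from above and hypercontractivity bounds it from below. Together, the two bounds give the required recursion. The proof needs no Fokker–Planck equation, differential inequality or induction on moments. The rates are unchanged and the bias is no larger.

**Key words:** Distributed Bayesian learning, Unadjusted Langevin algorithm, Gossip protocol, Event-triggering, Hypercontractivity

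## 1 Introduction

In distributed Bayesian learning, agents on a graph sample from a common posterior while keeping their data private. Parayil et al. [3] proposed a synchronous version of the unadjusted Langevin algorithm (ULA) for this task. Bhar et al. [1] made it asynchronous through gossip and event-triggered communication, and later added local computations [2]. The main result of [1], its Theorem 2, assumes a log-Sobolev inequality (LSI). It states that the KL divergence $F_k$ of the network average from the posterior decays polynomially to a constant bias.

The proof in [1] derives a conditional Fokker–Planck equation, marginalizes it, and differentiates the divergence in time. The resulting bound contains a second moment, which is controlled by an induction through Talagrand's inequality and the theorem's own conclusion. The shortest earlier method we know is the interpolation argument of Vempala and Wibisono [4], extended to inexact gradients in [5, 6]. It also differentiates along a Fokker–Planck equation, and then restricts the step size to absorb a gradient term. Girsanov's theorem avoids differentiation, but its usual application [7] gives an error that grows with the time horizon.

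We apply Girsanov's theorem to a single step and keep both endpoints. Let $P$ be the joint law of two consecutive averages. Let $Q$ be the joint law of the stationary diffusion at times $0$ and $\alpha$, where $\alpha$ is the step size. We show that
$$
\frac{F_k+F_{k+1}}{1+e^{-\alpha\rho}}\;\le\; D(P\|Q)\;\le\; F_k+\frac{J_k}{4},\tag{1}
$$
where $\rho$ is the LSI constant and $J_k$ is the integrated mean-square error of the drift. Rearranging gives $F_{k+1}\le e^{-\alpha\rho}F_k+J_k/2$. The hypotheses of [1] bound $J_k$ without reference to $F_k$, so nothing has to be absorbed or bootstrapped.

The tools behind (1) are classical. The upper bound is Girsanov's theorem in the entropy form of Föllmer [8] and Lehec [9]. The lower bound is the dual form of Gross's theorem [10]; for this duality see [12, 13]. Salez [14] deduces entropy contraction from hypercontractivity for an exact kernel, which corresponds to $J_k=0$. Both tools also appear in the Rényi analysis of ULA in [15]. The recursion itself can be obtained by the method of [4]. Our contribution is its derivation from (1), which we have not seen elsewhere, and the removal of the moment induction.

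Section 2 states the two classical results that we use, and Section 3 describes the algorithm. Section 4 contains the proof. Section 5 compares our statement with the one printed in [1], and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm and $\mathbf e_i$ is the $i$-th basis vector of $\mathbb R^n$. An $n\times n$ matrix acts blockwise on $(\mathbb R^d)^n$. The KL divergence is $D(P\|Q)=\mathbb E_P\log(dP/dQ)$. We shorten the symbols $d_w,\rho_U,\delta_e$ of [1] to $d,\rho,\delta$.

## 2 Preliminaries

### 2.1 Bayesian inference framework

There are $n\ge2$ agents. Agent $i$ holds data $\boldsymbol X_i$ and has the local energy $E_i(w)=-\log p(\boldsymbol X_i|w)-\frac1n\log p(w)$ on $\mathbb R^d$. The posterior is $p^*\propto e^{-E}$, where $E=\sum_iE_i$. For a random vector $X$ we write $F(X)=D(\mathrm{law}(X)\|p^*)$.

### 2.2 Sampling method

ULA discretizes the Langevin diffusion
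$$
Z_t=Z_0-\int_0^t\nabla E(Z_s)\,ds+\sqrt2\,W_t,\tag{2}
$$
where $W$ is a standard Brownian motion independent of $Z_0$. For Lipschitz $\nabla E$, this integral equation has a unique solution, which is a continuous function of $(Z_0,W)$. Its semigroup $T_t$ preserves $p^*$. We use two standard results.

**Hypercontractivity** ([10]; [11, Theorem 5.2.3]). If $p^*$ satisfies the LSI of Assumption 5 below, then
$$
\|T_th\|_{L^{b}(p^*)}\le\|h\|_{L^{a}(p^*)}\qquad\text{for } a>1,\quad b-1=e^{2\rho t}(a-1).\tag{3}
$$

**Girsanov's bound** ([9, Proposition 1]). Let $W$ be a Brownian motion in some filtration, and let $u$ be continuous and adapted. Then, for paths on $[0,\alpha]$,
$$
D\Big(\mathrm{law}\big(W+\textstyle\int_0^\cdot u_s\,ds\big)\,\Big\|\,\mathrm{law}(W)\Big)\le\frac12\int_0^\alpha\mathbb E\|u_t\|^2dt.\tag{4}
$$
No Novikov condition is required.

## 3 Asynchronous Gossip with Event-triggering

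### 3.1 Gossip protocol

At tick $k\ge0$, a uniformly chosen agent $i_k$ selects a uniformly chosen neighbor $j_k$, independently of the past. Put $\mathcal A_k=\{i_k,j_k\}$, $p_i=\mathbb P(i\in\mathcal A_k)$ and $p_m=\min_ip_i$. Since $p_i\ge1/n$ and $\sum_ip_i=2$, we have $1\le np_m\le2$.

Each $i\in\mathcal A_k$ performs the update
$$
w_i(k+1)=w_i(k)-\beta\sum_{j\in\mathcal A_k}\big(\hat w_i(k)-\hat w_j(k)\big)-\frac{n\alpha}{2p_i}\nabla E_i(w_i(k))+\sqrt{2\alpha}\,v_i(k),\tag{5}
$$
and the other agents keep their samples. Here $\alpha>0$ and $0<\beta<1$. The $v_i(k)\sim\mathcal N(0,\frac{n^2}2I_d)$ are fresh independent noises, and $\hat w_i(k)$ is the value most recently transmitted by agent $i$.

### 3.2 Event-triggering mechanism

Let $\tau_i(k)$ count the activations of agent $i$ before tick $k$. Its threshold is $\epsilon_i(k)=\mu_i^e(\tau_i(k)+1)^{-\delta_i^e}$, where $\mu_i^e,\delta_i^e>0$. An active agent transmits when the squared distance between its sample and its last transmission exceeds this threshold. Hence, in (5), the error $e_i(k)=w_i(k)-\hat w_i(k)$ of each active agent satisfies $\|e_i(k)\|^2\le\epsilon_i(k)$.

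Let $\delta=\min_i\delta_i^e$, and let $\mu_e$ be any constant such that
$$
\mathbb E\,\epsilon_i(k)\le\frac{\mu_e}{(k+1)^{\delta}}\qquad\text{for all } i,k.\tag{6}
$$
This is the threshold bound of [1], required here only in the mean. Lemma 1 in the Appendix gives an admissible value.

## 4 Results

We first separate the dynamics into a consensus part and an average part, and list the hypotheses. We then treat the two parts in turn.

### 4.1 Consensus and average dynamics

Stack $w_i(k)$, $e_i(k)$, $v_i(k)$ and $\nabla E_i(w_i(k))$ into $\mathbf w(k)$, $\mathbf e(k)$, $\mathbf v(k)$ and $\nabla\mathbf E(k)$. Define
$$
\mathcal L_k=(\mathbf e_{i_k}-\mathbf e_{j_k})(\mathbf e_{i_k}-\mathbf e_{j_k})^\top,\quad
S_k=\sum_{i\in\mathcal A_k}\frac{\mathbf e_i\mathbf e_i^\top}{2p_i},\quad
S_k'=\sum_{i\in\mathcal A_k}\mathbf e_i\mathbf e_i^\top,\quad
M=I-\tfrac1n\mathbf 1\mathbf 1^\top .
$$
By (5), the consensus error $\tilde{\mathbf w}=M\mathbf w$ and the average $\bar w=\frac1n\sum_iw_i$ satisfy
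$$
\tilde{\mathbf w}(k+1)=(I-\beta\mathcal L_k)\tilde{\mathbf w}(k)+\beta\mathcal L_k\mathbf e(k)-\alpha nMS_k\nabla\mathbf E(k)+\sqrt{2\alpha}\,MS_k'\mathbf v(k),\tag{7}
$$
$$
\bar w(k+1)=\bar w(k)-\alpha g_k+\sqrt{2\alpha}\,\bar v(k),\qquad g_k=\sum_{i\in\mathcal A_k}\frac{\nabla E_i(w_i(k))}{2p_i}.\tag{8}
$$
The vector $\bar v(k)=\frac1n\sum_{i\in\mathcal A_k}v_i(k)$ is standard Gaussian and independent of $(\bar w(k),g_k)$. As in [1], we write
$$
g_k=\nabla E(\bar w(k))-\xi_k+\zeta_k,\tag{9}
$$
where
$$
\xi_k=\nabla E(\bar w(k))-\sum_{i\in\mathcal A_k}\frac{\nabla E_i(\bar w(k))}{2p_i},\qquad
\zeta_k=\sum_{i\in\mathcal A_k}\frac{\nabla E_i(w_i(k))-\nabla E_i(\bar w(k))}{2p_i}.
$$
Set $c_k=\mathbb E\|\tilde{\mathbf w}(k)\|^2$ and $F_k=F(\bar w(k))$. As in [1], $\mathbb E\|\mathbf w(0)\|^2$ and $F_0$ are finite.

### 4.2 Assumptions and Conditions

**Assumption 1.** Each $\nabla E_i$ is $L$-Lipschitz. We denote by $\bar L$ a Lipschitz constant of $\nabla E$.

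**Assumption 2.** The graph is undirected and connected. Thus $\lambda_{n-1}(\bar{\mathcal L})$, the second smallest eigenvalue of $\bar{\mathcal L}=\mathbb E\mathcal L_k$, is positive.

**Assumption 3.** $\mathbb E\|\nabla\mathbf E(k)\|^2\le n\mu_g$ for all $k$.

**Assumption 4.** $\mathbb E\|\xi_k\|^2\le C_\xi$ for all $k$.

**Assumption 5.** For some $\rho>0$, every smooth probability density $f$ with respect to $p^*$ satisfies
$$
\int f\log f\,dp^*\le\frac1{2\rho}\int\frac{\|\nabla f\|^2}{f}\,dp^*.
$$

**Condition 1.** $8\alpha^3\bar L^4<\rho(1-e^{-\alpha\rho})$.

**Condition 2.** $\lambda:=1-2\beta(1-\beta)\lambda_{n-1}(\bar{\mathcal L})>0$.

We put $q=e^{-\alpha\rho}$ and $r=\sqrt\lambda$, both of which lie in $(0,1)$. Condition 1 will be used only through its consequence $q>1/2$ (Lemma 1). For $0<x<1$, let
$$
H(x)=\sup_{k\ge0}\;(k+1)^\delta\sum_{\ell=0}^k\frac{x^{k-\ell}}{(\ell+1)^\delta}\;\le\;\sum_{j\ge0}(j+1)^\delta x^j<\infty.\tag{10}
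$$
The inequality holds because $k+1\le(\ell+1)(k-\ell+1)$.

### 4.3 Consensus analysis

The consensus estimate is the usual mean-square gossip argument, as in [1].

**Theorem 1.** *Under Assumptions 2 and 3 and Condition 2, for all $k\ge0$,*
$$
c_k\le Y_1r^k+\frac{2Y_2}{(k+1)^\delta}+2Y_3,\tag{11}
$$
*where*
$$
Y_1=c_0,\qquad Y_2=\frac{8\beta^2\mu_eH(r)}{r(1-r)},\qquad Y_3=\frac{2\alpha n^2\big(\frac{\alpha\mu_g}{4p_m^2}+2d\big)}{(1-r)^2}.
$$

**Proof:** We have $\mathcal L_k^2=2\mathcal L_k$, so $(I-\beta\mathcal L_k)^2=I-2\beta(1-\beta)\mathcal L_k$. Since $\mathcal A_k$ is independent of the past,
$$
\begin{aligned}
\mathbb E\|(I-\beta\mathcal L_k)\tilde{\mathbf w}(k)\|^2&\le r^2c_k,\\
\mathbb E\|\mathcal L_k\mathbf e(k)\|^2&\le4\sum_ip_i\,\mathbb E\epsilon_i(k)\le\frac{8\mu_e}{(k+1)^\delta},\\
\mathbb E\|S_k\nabla\mathbf E(k)\|^2&\le\frac{n\mu_g}{4p_m}\le\frac{\mu_g}{2p_m^2}.
\end{aligned}\tag{12}
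$$
The last term of (7) is centered given the others, and its second moment is at most $2\alpha n^2d$. To the first three terms we apply $\|x+y+z\|^2\le\frac1r\|x\|^2+\frac2{1-r}(\|y\|^2+\|z\|^2)$. This gives
$$
c_{k+1}\le rc_k+\frac{16\beta^2\mu_e}{(1-r)(k+1)^\delta}+\frac{\alpha^2n^2\mu_g}{(1-r)p_m^2}+2\alpha n^2d.
$$
The last two terms sum to at most $2(1-r)Y_3$. Iterating and using (10) proves (11). ∎

### 4.4 Convergence analysis

The next result is Theorem 2 of [1]. Define
$$
\kappa=\frac{3\alpha^3L^2\bar L^2}{2p_m}+\frac{\alpha L^2}{p_m},\qquad
\Delta=\alpha\rho+\ln\sqrt\lambda,\qquad
\Gamma=\sup_k\mathbb E\|\nabla E(\bar w(k))\|^2 .
$$
In place of $\Gamma$, the statement in [1] has $\bar L^2C_{\bar w}$. There the origin is chosen so that $\nabla E(0)=0$, and $C_{\bar w}$ bounds $\mathbb E\|\bar w(k)\|^2$ for all $k$. Since $\Gamma\le\bar L^2C_{\bar w}$, the version below implies that one.

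**Theorem 2.** *Under Assumptions 1–5 and Conditions 1 and 2, $\Gamma$ is finite and the following bounds hold for all $k\ge0$.*

*(1) If $\Delta<0$, then*
$$
F_{k+1}\le e^{-\alpha\rho(k+1)}F_0+\bar Y_1'e^{-\alpha\rho k}+\frac{\bar Y_2'}{(k+1)^\delta}+B .
$$

*(2) If $\Delta>0$, then*
$$
F_{k+1}\le e^{-\alpha\rho(k+1)}F_0+\bar Y_1''\sqrt\lambda^{\,k+1}+\frac{\bar Y_2'}{(k+1)^\delta}+B .
$$

*The constants are*
$$
\bar Y_1'=\Big(1-\frac1\Delta\Big)\kappa Y_1,\qquad
\bar Y_1''=\frac{\kappa Y_1}\Delta,\qquad
\bar Y_2'=H(q)\,\kappa Y_2,\qquad
B=\frac\nu{1-e^{-\alpha\rho}},
$$
$$
\nu=3\alpha^3\bar L^2(C_\xi+\Gamma)+2\alpha(C_\xi+\alpha\bar L^2d)+\kappa Y_3 .
$$

**Proof:** Fix $k$ and take a Brownian motion $W$ independent of $(\mathbf w(k),\mathcal A_k)$. Set
$$
X_t=\bar w(k)-tg_k+\sqrt2\,W_t,\qquad J_k=\int_0^\alpha\mathbb E\|g_k-\nabla E(X_t)\|^2dt .
$$
By (8), $F(X_0)=F_k$ and $F(X_\alpha)=F_{k+1}$.

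*Step 1: proof of (1).* Suppose that $F_k$ and $J_k$ are finite. Let $P$ be the law of $(X_0,X_\alpha)$. Let $Q$ be the law of $(Z_0,Z_\alpha)$, where $Z$ solves (2) with $Z_0\sim p^*$.

The path $X$ also solves (2), with initial point $X_0$ and driving path
$$
W'_t=W_t+\frac1{\sqrt2}\int_0^t\big(\nabla E(X_s)-g_k\big)\,ds .
$$
Thus one and the same map sends $(X_0,W')$ to $(X_0,X_\alpha)$ and $(Z_0,W)$ to $(Z_0,Z_\alpha)$. By data processing, the chain rule, and (4) applied conditionally on $X_0$,
$$
D(P\|Q)\le F_k+J_k/4.
$$

In particular $F_{k+1}<\infty$, so $X_0$ and $X_\alpha$ have densities $f_0$ and $f_\alpha$ with respect to $p^*$. The exponents $a=1+q$ and $b=1+1/q$ are Hölder conjugates, and $b-1=e^{2\rho\alpha}(a-1)$. Put $h(x,y)=f_0(x)^{1/a}f_\alpha(y)^{1/a}$. Hölder's inequality and (3) give
$$
\mathbb E_Qh=\int f_0^{1/a}\,T_\alpha\big(f_\alpha^{1/a}\big)\,dp^*\le\big\|f_0^{1/a}\big\|_{L^a(p^*)}\big\|f_\alpha^{1/a}\big\|_{L^a(p^*)}=1 .
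$$
By Jensen's inequality,
$$
\frac{F_k+F_{k+1}}{1+q}-D(P\|Q)=\mathbb E_P\log\frac h{dP/dQ}\le\log\mathbb E_Qh\le0 .
$$
This proves (1). Since $1+q\le2$, we obtain
$$
F_{k+1}\le qF_k+J_k/2,\tag{13}
$$
which also holds trivially if $F_k$ or $J_k$ is infinite.

*Step 2: the drift error.* Two agents are active, and agent $i$ is one of them with probability $p_i$. Assumption 1 therefore gives
$$
\mathbb E\|\zeta_k\|^2\le2\sum_ip_i\frac{L^2}{4p_i^2}\,\mathbb E\|w_i(k)-\bar w(k)\|^2\le\frac{L^2c_k}{2p_m}.\tag{14}
$$
By (12), $\mathbb E\|g_k\|^2\le2\,\mathbb E\|S_k\nabla\mathbf E(k)\|^2\le\mu_g/p_m^2$. Together with (11) and Assumption 4, this shows that $g_k$, $\zeta_k$ and $\xi_k$ are bounded in mean square. Hence $\Gamma<\infty$ by (9).

Next, $\mathbb E\|X_t-X_0\|^2=t^2\,\mathbb E\|g_k\|^2+2td$. Using (9) and $\|x+y+z\|^2\le2\|x\|^2+4\|y\|^2+4\|z\|^2$, we get
$$
\begin{aligned}
\mathbb E\|g_k-\nabla E(X_t)\|^2&\le2\,\mathbb E\|\zeta_k\|^2+4C_\xi+4\bar L^2\big(t^2\,\mathbb E\|g_k\|^2+2td\big),\\
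\mathbb E\|g_k\|^2&\le2\,\mathbb E\|\zeta_k\|^2+4C_\xi+4\Gamma .
\end{aligned}
$$
Integration over $[0,\alpha]$ yields
$$
\frac{J_k}2\le\Big(\alpha+\frac43\alpha^3\bar L^2\Big)\mathbb E\|\zeta_k\|^2+\frac83\alpha^3\bar L^2(C_\xi+\Gamma)+2\alpha(C_\xi+\alpha\bar L^2d).
$$
By (14), the first term is at most $\kappa c_k/2$. Theorem 1 then gives
$$
\frac{J_k}2\le\frac{\kappa Y_1}2r^k+\frac{\kappa Y_2}{(k+1)^\delta}+\nu .
$$

*Step 3: summation.* Iterating (13) and using (10), we find
$$
F_{k+1}\le q^{k+1}F_0+\frac{\kappa Y_1}2\sum_{\ell=0}^kq^{k-\ell}r^\ell+\frac{\bar Y_2'}{(k+1)^\delta}+B.\tag{15}
$$
Note that $r=qe^\Delta$. If $\Delta<0$, the sum is at most $q^k/(1-e^\Delta)\le(1-1/\Delta)q^k$, which proves case (1). If $\Delta>0$, it is at most $r^{k+1}/(r-q)$. Since $r-q\ge q\Delta\ge\Delta/2$, this proves case (2). ∎

## 5 Discussions

**What the proof uses.** Step 1 replaces the Fokker–Planck analysis in Lemma 2 of [1], including the identities imported there from [3]. Neither cited result is a convergence theorem for an inexact scheme: (3) concerns only the exact diffusion, and (4) contains no contraction. For a reader who prefers to assume neither, Lemma 2 in the Appendix derives (13) without them.

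The moment induction in Lemma 3 of [1] is replaced by the observation that (9) already makes $\Gamma$ finite. The moment bound becomes a corollary, since Talagrand's inequality [16] gives $\mathbb E\|\bar w(k)\|^2\le2\int\|w\|^2dp^*+4F_k/\rho$. Condition 1, which drives that induction, enters only in our last line. Thus (15) holds for every step size for which the assumptions hold, and it also covers $\Delta=0$.

**The constants.** Our $\kappa$ and $Y_3$ are those of [1], and our $Y_1$ and $\Gamma$ are no larger than their counterparts. Three printed expressions need correction.

- The formula for $\nu$ in [1] lacks the plus sign before $\kappa Y_3$. We restored it from the recursion in which $\nu$ is introduced.
- The printed $\bar Y_2'$ contains an undefined quantity $\bar k_2$, and the printed $Y_2$ is negative when $\delta>|\ln\sqrt\lambda|$. So [1] does not determine the coefficient of $(k+1)^{-\delta}$. The two faulty factors estimate the sums in (10), and we use the optimal constants $H(q)$ and $H(r)$ instead. For $\delta<1$, Chebyshev's sum inequality gives $H(x)\le[(1-\delta)(1-x)]^{-1}$. Our $Y_2$ also has $8$ in place of $2n$, from (12).
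- The printed constant $\bar Y_1''$ carries a stray factor $\sqrt\lambda^{\,k+1}$. Keeping it would only change $\bar Y_2'$, because a geometric term can be absorbed into the polynomial one.

The auxiliary estimate (11) has offset $2Y_3$, which is all that Theorem 2 needs. To obtain the offset $Y_3$ of [1, Theorem 1], replace the weights $2,2$ on the gradient and triggering terms by $1+\theta$ and $1+1/\theta$, with $\theta=4p_m^2d/(\alpha\mu_g)$. The coefficient $2Y_2$ then becomes $(1+1/\theta)Y_2$.

**The hypotheses.** Theorem 2 of [1] omits the LSI from its list of hypotheses, although both its statement and its proof use it. The value of $\mu_e$ printed there has $(2n)^\delta$ in the denominator, which cannot hold for identical agents because $\tau_i(k)\le k$. Lemma 1 supplies a valid value.

Assumption 3 is stated in [1] at every point $w$, but is applied only along the iterates. We assume only the latter. The distinction matters because a globally bounded gradient is incompatible with the Gaussian tails implied by an LSI. Our weaker assumptions can be met. For example, take $E_i(w)=\|w\|^2/(2n)$ and $2\beta+\alpha/(2p_m)<2$. Then $I-\beta\mathcal L_k-\alpha S_k$ contracts in mean square, so the second moments stay bounded.

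Finally, $\xi_k$ is described in [1] as centered. With the weights $1/(2p_i)$, its conditional mean is in fact $\frac12\nabla E(\bar w(k))$; the later paper [2] uses the weights $1/p_i$. Our proof does not use centering. Since $\nu$ contains $2\alpha C_\xi$, the bias $B$ does not vanish as $\alpha\to0$, either here or in [1].

## 6 Conclusions and future work

The convergence theorem for event-triggered gossip ULA follows from two bounds on a single relative entropy and elementary second-moment estimates. Step 1 uses nothing about the network except that the injected noise is independent of the current state and drift. It may therefore also shorten the analysis of delayed or compressed communication.

## References

[1] K. Bhar, H. Bai, J. George and C. Busart. Asynchronous Bayesian learning over a network. arXiv:2211.08603, 2022.

[2] K. Bhar, H. Bai, J. George and C. Busart. Asynchronous local computations in distributed Bayesian learning. arXiv:2311.03496, 2023.

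[3] A. Parayil, H. Bai, J. George and P. Gurram. Decentralized Langevin dynamics for Bayesian learning. *NeurIPS*, 2020.

[4] S. S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.

[5] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim and M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.

[6] K. Y. Yang and A. Wibisono. Convergence of the inexact Langevin algorithm in KL divergence with application to score-based generative models. arXiv:2211.01512.

[7] A. S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B*, 79:651–676, 2017.

[8] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Lecture Notes in Control and Inform. Sci. 69, 156–163. Springer, 1985.

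[9] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49:885–899, 2013. arXiv:1006.3028.

[10] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97:1061–1083, 1975.

[11] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[12] E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 19:373–405, 2009.

[13] J. Liu, T. A. Courtade, P. Cuff and S. Verdú. Information-theoretic perspectives on Brascamp–Lieb inequality and its reverse. arXiv:1702.06260, 2017.

[14] J. Salez. Hyper-contractivity and entropy decay in discrete time. arXiv:2602.17305, 2026.

[15] S. Chewi, M. A. Erdogdu, M. B. Li, R. Shen and M. Zhang. Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. *COLT*, 2022.

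[16] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173:361–400, 2000.

## Appendix

**Lemma 1.** *(a) Inequality (6) holds with $\mu_e=(\lceil\delta\rceil/p_m)^\delta\max_i\mu_i^e$. For $\delta\le2$, this is at most $(2n)^\delta\max_i\mu_i^e$.*

*(b) Assumptions 1 and 5 and Condition 1 imply $q>1/2$.*

**Proof:** (a) Let $m=\lceil\delta\rceil$. The count $\tau=\tau_i(k)$ is binomial with parameters $k$ and $p_i$. The identity $\binom kj/\binom{j+m}m=\binom{k+m}{j+m}/\binom{k+m}m$ gives
$$
\mathbb E(\tau+1)^{-m}\le\mathbb E\binom{\tau+m}m^{-1}\le p_i^{-m}\binom{k+m}m^{-1}\le\Big(\frac m{p_i(k+1)}\Big)^m .
$$
Now use $\epsilon_i(k)\le\mu_i^e(\tau+1)^{-\delta}$ and Jensen's inequality with exponent $\delta/m\le1$.

(b) The LSI implies the Poincaré inequality $\mathrm{Var}_{p^*}(h)\le\rho^{-1}\int\|\nabla h\|^2dp^*$ [11, Proposition 5.1.3]. So the first coordinate has variance at most $1/\rho$, and $\partial_1E$ has variance at most $\bar L^2/\rho$. Their covariance is $1$ by integration by parts, so Cauchy–Schwarz gives $\rho\le\bar L$. Condition 1 now yields $8\alpha^3\rho^4<\alpha\rho^2$. Hence $\alpha\rho<8^{-1/2}<\ln2$. ∎

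The next lemma is optional, and nothing above depends on it. It is a variant of the derivative computation of [4], with the Gaussian score identity (Tweedie's formula) in place of the Fokker–Planck equation.

**Lemma 2.** *Suppose that Assumptions 1 and 5 hold. Let $(X_0,g)$ be square integrable and independent of $v\sim\mathcal N(0,I_d)$, and put $X_t=X_0-tg+\sqrt{2t}\,v$. Then*
$$
F(X_\alpha)\le e^{-\alpha\rho}F(X_0)+\frac12\int_0^\alpha\mathbb E\|g-\nabla E(X_t)\|^2dt .
$$

**Proof:** We may assume $F(X_0)<\infty$. Let $\pi_t$ and $\varphi_t$ be the Lebesgue densities of $X_t$ and $\mathcal N(0,2tI_d)$. For $t>0$, the function $\pi_t(x)=\mathbb E\,\varphi_t(x-X_0+tg)$ is positive, bounded in $x$, and $C^1$ in $(t,x)$. Since $E$ grows at most quadratically, $F(X_t)$ is finite. Differentiation and Bayes' rule give
$$
(\nabla\log\pi_t)(X_t)=-\frac{\mathbb E[v|X_t]}{\sqrt{2t}},\qquad
(\partial_t\log\pi_t)(X_t)=\mathbb E\Big[\frac{\|v\|^2-d}{2t}-\frac{g^\top v}{\sqrt{2t}}\,\Big|\,X_t\Big].
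$$
The second quantity has mean zero.

Put $u_t=\nabla\log(\pi_t/p^*)(X_t)$. By these formulas, the pathwise derivative of $\log(\pi_t/p^*)(X_t)$ is bounded in $L^1$ on compact subsets of $(0,\alpha]$. By Fubini's theorem, $F(X_t)$ is locally absolutely continuous there, and almost everywhere
$$
\frac d{dt}F(X_t)=\mathbb E\,u_t^\top\Big(\frac v{\sqrt{2t}}-g\Big)
=\mathbb E\,u_t^\top\big(\nabla E(X_t)-g-u_t\big)
\le-\rho F(X_t)+\frac12\mathbb E\|g-\nabla E(X_t)\|^2 .
$$
The last step uses Young's inequality and the LSI.

It remains to treat $t\downarrow0$. Integrating first in $X_t$ given $(X_0,g)$, and then in $X_0$, shows that
$$
\mathbb E\,\frac{\pi_t(X_t)\,\varphi_t(X_t-X_0)}{\pi_0(X_0)\,\varphi_t(X_t-X_0+tg)}\le1 .
$$
Jensen's inequality gives $\mathbb E\log\pi_t(X_t)\le\mathbb E\log\pi_0(X_0)+\frac t4\mathbb E\|g\|^2$. Since $\mathbb E[E(X_t)]\to\mathbb E[E(X_0)]$, we have $\limsup_{t\downarrow0}F(X_t)\le F(X_0)$. Grönwall's inequality completes the proof. ∎
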